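# A Short Proof of Asymptotic Optimality for MED, IMED and Their Fast Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Pesquerel, Degenne and Maillard proved that the bandit algorithms `MED` and `IMED`, and their linearized versions `FMED` and `FIMED`, are asymptotically optimal for bounded rewards. We give a short proof of this theorem for the four algorithms at once. It starts from the dual formula with which the algorithms compute their indices, and its only other input is Hoeffding's bound. One exponential moment inequality, proved in a few lines, controls the underestimation of the best arm. One counting argument handles the remaining estimation errors together with the linearization. The second-order term of the resulting bound is explicit and independent of the horizon.

## 1 Introduction

In a stochastic bandit problem, a learner faces $K\ge 2$ arms with unknown reward distributions $F_1,\dots,F_K$ and means $\mu_1,\dots,\mu_K$. At time $t$ the learner pulls an arm $A_t$ and receives an independent sample from it. Write $\mu^\star=\max_k\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ up to time $T$. Performance is measured by the regret

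$$\mathcal R_T=\sum_{k=1}^K(\mu^\star-\mu_k)\,\mathbb E[N_k(T)].$$

We work with the family $\mathcal F$ of all distributions on a bounded interval $[b,B]$. The lower bound of Lai and Robbins [1985] and Burnetas and Katehakis [1996] forces a uniformly efficient algorithm to pull a sub-optimal arm $k$ at least $(1-o(1))\log T/\mathcal K_{\inf}(F_k,\mu^\star)$ times in expectation, where

$$\mathcal K_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,F') : F'\in\mathcal F,\ \mathbb E_{F'}[X]>\mu\}.$$

An algorithm that matches this bound is *asymptotically optimal*. The algorithms studied here evaluate $\mathcal K_{\inf}$ through the dual formula of Honda and Takemura [2010]: for $F\in\mathcal F$ and $\mu<B$,

$$\mathcal K_{\inf}(F,\mu)=\max_{0\le\lambda\le 1/(B-\mu)}\mathbb E_F\big[\log(1-\lambda(X-\mu))\big].\tag{1}$$

**Existing analyses of MED algorithms** Honda and Takemura [2011] introduced the randomized algorithm `MED`. Its optimality on $\mathcal F$ follows from the general framework of Baudry, Suzuki and Honda [2023]. The deterministic algorithm `IMED` is due to Honda and Takemura [2015], whose analysis also covers rewards unbounded from below. Baudry, Pesquerel, Degenne and Maillard [2023], hereafter BPDM, introduced `FMED` and `FIMED` and shortened the analysis of `IMED`. Their main theorem (their Theorem 1) states that all four algorithms are asymptotically optimal. We know of no other proof covering the fast variants. Optimality proofs for different policies, such as those of Garivier et al. [2022] and Ramdas [2026], do not give this theorem.

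**Deviations of the empirical divergence** These analyses of MED algorithms rest on tail bounds for the empirical $\mathcal K_{\inf}$, which take separate work to establish. Upper tails have been obtained by discretizing $\lambda$ in (1) [Honda and Takemura, 2012, Cappé et al., 2013] and from portfolio regret bounds [Agrawal et al., 2021, Orabona and Jun, 2024]. Ming et al. [2026] recently removed the polynomial prefactor, using symmetric polynomials and demi-supermartingales. In the proof of BPDM, the upper tail must still be combined with regularity estimates for $\mathcal K_{\inf}$, and then integrated for `MED` or summed over a truncated range for `IMED`. A lower tail bound is needed as well.

**Outline and contributions** Section 2 defines the algorithms, Section 3 states the theorem, and Appendix A contains the whole proof. We keep the usual distinction between pulls made before and after the best empirical mean has converged. The simplification comes from two changes, summarized in Table 1.

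First, we bound directly the expectation that the regret analysis needs, without passing through tails. Second, we measure errors multiplicatively, relative to the distance to $B$. On this scale the linearization has slope at most one, so it needs no separate case analysis.

The second theorem of BPDM, a conditional statement about the different algorithms `OMED` and `OIMED`, is not treated here.

| Step | Proof of BPDM | This paper |
|---|---|---|
| The linearization is a lower bound | Imported convexity and derivative formula for $\mathcal K_{\inf}$ | The inequality $\log z\le z-1$ |
| The best arm is underestimated | Imported upper tail, an increment bound and a uniform bound; separate computations for `MED` and `IMED` | One moment bound and one series |
| The divergence of arm $k$ is underestimated | Imported lower tail and Lipschitz bound | One count, by Hoeffding's inequality |
| The linearization is outdated | Two more terms, with cases on the best empirical arm | The same count |

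Table 1: Ingredients of the two proofs.

## 2 MED algorithms and their fast variants

### 2.1 From rewards to losses

We replace a reward $X$ by the loss $Y=(B-X)/(B-b)\in[0,1]$, and a threshold $\mu$ by $m=(B-\mu)/(B-b)$. If $G$ is the law of $Y$, rescaling $\lambda$ turns (1) into

$$\mathcal K_{\inf}(F,\mu)=D(G,m):=\max_{\lambda\in[0,1]}\mathbb E_G\left[\log\left(1-\lambda+\lambda\frac Ym\right)\right].\tag{2}$$

This formula defines $D(G,m)$ for every $m>0$. At $m=0$ we use the usual convention: $D(G,0)=0$ if $G$ is the point mass at $0$, and $D(G,0)=+\infty$ otherwise. By inspection, $D(G,\cdot)$ is non-negative and non-increasing on $[0,\infty)$. By Jensen's inequality it vanishes at the mean of $G$.

Arm $j$ has loss distribution $G_j$ with mean $m_j$, and we assume that arm 1 is optimal: $m_1=\min_j m_j$. The i.i.d. losses $Y_{j,1},Y_{j,2},\dots$ of arm $j$ are drawn in advance, and its $n$-th pull reveals $Y_{j,n}$. We write $G_{j,n}$ and $m_{j,n}$ for the empirical distribution and mean of the first $n$ of them. At time $t$ we set

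$$G_j(t)=G_{j,N_j(t)},\qquad m_j(t)=m_{j,N_j(t)},\qquad m^\star(t)=\min_j m_j(t).$$

### 2.2 Sampling rules and linearization

Each algorithm first pulls every arm once. For $t\ge K$, it computes a divergence $D_j(t)$ for each arm and proceeds as follows.

- `MED` and `FMED` draw $A_{t+1}=j$ with probability $p_j(t)\propto e^{-N_j(t)D_j(t)}$.
- `IMED` and `FIMED` choose an arm $A_{t+1}$ minimizing $N_j(t)D_j(t)+\log N_j(t)$.

`MED` and `IMED` use the *exact* value $D_j(t)=D(G_j(t),m^\star(t))$. The fast variants solve (2) only when arm $j$ is pulled. Let $s\le t$ be the time of its latest pull, so that $G_j(s)=G_j(t)$, and let $\lambda\in[0,1]$ attain $D(G_j(t),m^\star(s))$. Then `FMED` and `FIMED` use

$$D_j(t)=\max\left\{0,\ D(G_j(t),m^\star(s))+\lambda\left(1-\frac{m^\star(t)}{m^\star(s)}\right)\right\}.\tag{3}$$

This is Equation (6) of BPDM written with losses.

Formula (3) leaves two boundary cases undefined. If $s<K$, we allow any non-negative value in place of $m^\star(s)$. If $m^\star(s)=0$, the exact value is kept as long as $m^\star(t)=0$, and afterwards we allow any value between $0$ and the exact one.

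## 3 Theoretical guarantees

The following statement is Theorem 1 of BPDM, with an explicit second-order term.

**Theorem 1** (Regret bound for the four algorithms). *Let $F_1,\dots,F_K\in\mathcal F$, let $k$ be a sub-optimal arm, and set $\kappa=\mathcal K_{\inf}(F_k,\mu^\star)$. If $\mu^\star<B$, then for all $T\ge1$ and $\varepsilon\in(0,\kappa)$, each of `MED`, `IMED`, `FMED` and `FIMED` satisfies*

$$\mathbb E[N_k(T)]\le\frac{\log T}{\kappa-\varepsilon}+\frac K{\eta^6},\qquad\text{where }\ \eta=\frac{\min\{\varepsilon,1\}}8\cdot\frac{B-\mu^\star}{B-b}.\tag{4}$$

*If $\mu^\star=B$, so that $\kappa=+\infty$, then $\mathbb E[N_k(T)]\le 1+1/\mathbb P_{F_k}(X<B)$. In particular, the four algorithms are asymptotically optimal.*

BPDM state the bound with a remainder that is $o(\log T)$ for fixed $\varepsilon$ and polynomial in $1/\varepsilon$, and they report the order $\varepsilon^{-6}$. The remainder in (4) has this order and does not depend on $T$. Several arms may be optimal, and the algorithms need not know $b$.

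The main probabilistic step is the following lemma. It says that the weight $e^{nD}$ can be inserted into Hoeffding's inequality at the price of a factor $n+1$.

**Lemma 1** (Weighted Hoeffding inequality). *Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,1]$ with mean $m$, empirical distribution $\widehat G_n$ and empirical mean $\widehat m_n$. For every $x>m$,*

$$\mathbb E\left[e^{nD(\widehat G_n,x)}\,\mathbb I(\widehat m_n>x)\right]\le(n+1)\,e^{-2n(x-m)^2}.$$

The closest earlier result we know is the joint tail bound of Honda and Takemura [2012, Theorem 11], proved by discretization and a large deviation principle. Integrating it gives an estimate of the same kind. Our proof instead combines Chernoff's exponential tilt with the polynomial expansion behind the factor $n+1$ for universal portfolios [Cover and Ordentlich, 1996]. That expansion also appears in Ming et al. [2026].

*Proof sketch of Theorem 1.* Take $x$ slightly above $m_1$, and let $W_n$ be the variable inside the expectation in Lemma 1, for arm 1. Under either sampling rule, the expected number of pulls of $k$ made while $m^\star(t)>x$ is at most $\sum_n n\,\mathbb E[W_n]$, which is finite. In expectation, at most one pull is made while $N_k(t)D_k(t)\ge\log T$.

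For any other pull of $k$, look at the period since its previous pull. If all estimates updated in this period were accurate, then $m^\star$ changed by a factor close to one, and $D_k(t)\ge\kappa-\varepsilon$. This forces $N_k(t)<\log T/(\kappa-\varepsilon)$. The periods are disjoint, so the expected number of them that contain an inaccurate update is bounded. $\square$

## 4 Conclusion

The optimality of `MED`, `IMED`, `FMED` and `FIMED` follows from the dual formula, Hoeffding's bound and a polynomial expansion. Tail inequalities for the empirical $\mathcal K_{\inf}$ are not needed, and neither are its continuity and differentiability. We have not optimized the dependence on $\varepsilon$ or on $B-\mu^\star$, and (4) does not give a problem-independent regret bound of order $\sqrt T$.

## A Proof of Theorem 1: a common analysis of the four algorithms

### A.1 Toolbox

We use the two standard forms of the bound of Hoeffding [1963]. Let $Z$ take values in an interval of length $L$. Then $\mathbb E[e^{\theta(Z-\mathbb EZ)}]\le e^{\theta^2L^2/8}$ for all real $\theta$. Moreover, the average of $n$ independent copies of $Z$ deviates from $\mathbb EZ$ by at least $u>0$ in a given direction with probability at most $e^{-2nu^2/L^2}$.

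*Proof of Lemma 1.* Assume $\mathbb P(Y_1>x)>0$, since otherwise the left-hand side is zero. The function $\varphi(\theta)=\mathbb E[e^{\theta(Y_1-x)}]$ satisfies $\varphi'(0)<0$ and tends to $+\infty$ as $\theta\to+\infty$. It therefore attains its minimum $q$ over $[0,\infty)$ at some $\theta>0$. Put $V_i=e^{\theta(Y_i-x)}$. The equation $\varphi'(\theta)=0$ and Hoeffding's bound give

$$\mathbb E[V_iY_i/x]=\mathbb E[V_i]=q\le\varphi(4(x-m))\le e^{-2(x-m)^2}.\tag{5}$$

A binomial probability is at most one, so for every $\lambda\in[0,1]$,

$$\prod_{i=1}^n\left(1-\lambda+\lambda\frac{Y_i}x\right)=\sum_{S\subseteq[n]}\lambda^{|S|}(1-\lambda)^{n-|S|}\prod_{i\in S}\frac{Y_i}x\ \le\ \sum_{S\subseteq[n]}\binom n{|S|}^{-1}\prod_{i\in S}\frac{Y_i}x.$$

The last sum does not depend on $\lambda$, so it bounds $e^{nD(\widehat G_n,x)}$. Multiply it by $\prod_{i=1}^nV_i\ge\mathbb I(\widehat m_n>x)$ and take expectations. By independence and (5), the set $S$ contributes $\binom n{|S|}^{-1}q^n$. These contributions add up to $(n+1)q^n$. $\square$

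**Lemma 2** (Affine test functions). *Let $h(y)=\alpha+\beta y$, with $\alpha,\beta\ge0$ not both zero. For every distribution $G$ on $[0,1]$ and every $m>0$,*

$$D(G,m)\ge\mathbb E_G[\log h(Y)]-\log h(m).\tag{6}$$

*Consequently, under all four algorithms, for every arm $j$ and every $t\ge K$,*

$$0\le D_j(t)\le D(G_j(t),m^\star(t)).\tag{7}$$

*Proof.* For (6), take $\lambda=\beta m/h(m)$ in (2).

For (7), only formula (3) needs checking. If $m^\star(t)>0$, apply (6) to $h(y)=1-\lambda+\lambda y/m^\star(s)$, with $\lambda$ as in (3), and use

$$-\log h(m^\star(t))\ge1-h(m^\star(t))=\lambda\left(1-\frac{m^\star(t)}{m^\star(s)}\right).$$

If $m^\star(t)=0$, the upper bound is infinite unless $G_j(t)$ is the point mass at $0$. In that case $\lambda=0$ and $D_j(t)=0$. $\square$

### A.2 Proof of Theorem 1

Suppose first that $\mu^\star<B$, that is, $m_1>0$. Then $\kappa=D(G_k,m_1)$ is finite. It is positive because the objective in (2) has derivative $m_k/m_1-1>0$ at $\lambda=0$. Let $\lambda^\star$ attain $D(G_k,m_1)$, and set

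$$\delta=\frac{\min\{\varepsilon,1\}}8,\qquad r=1+\delta,\qquad h(y)=\delta+1-\lambda^\star+\lambda^\star\frac y{m_1}.$$

Thus $\eta=\delta m_1\le\delta\le1/8$ and $\mathbb E_{G_k}[\log h(Y)]\ge\kappa$. Freezing $\lambda^\star$ follows Honda and Takemura [2012], and the added $\delta$ keeps $\log h$ bounded.

For $n\ge1$, call the pair $(j,n)$ *accurate* if

$$\frac{m_j}r\le m_{j,n}\le r\,m_j\qquad\text{and, when } j=k,\qquad\frac1n\sum_{i=1}^n\log h(Y_{k,i})\ge\kappa-\delta.\tag{8}$$

The $n$-th pull of arm $j$ is *regular* if $n\ge2$ and both $(j,n-1)$ and $(j,n)$ are accurate. Let $\mathrm{Irr}$ be the total number of irregular pulls, over all arms, and define

$$\mathrm{Pre}=\sum_{t=K}^{T-1}\mathbb I\big(A_{t+1}=k,\ m^\star(t)>rm_1\big),\qquad
\mathrm{Post}=\sum_{t=K}^{T-1}\mathbb I\big(A_{t+1}=k,\ N_k(t)D_k(t)\ge\log T\big).$$

The next lemma uses an idea of BPDM: an outdated linearization is charged to a pull at which some estimate was inaccurate.

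**Lemma 3** (Pathwise upper bound). *Under all four algorithms,*

$$N_k(T)\le1+\frac{\log T}{\kappa-\varepsilon}+\mathrm{Irr}+\mathrm{Post}+\mathrm{Pre}.$$

*Proof.* Consider a pull of arm $k$, other than its first, at a time $t+1\le T$. Its *window* is $\{s,\dots,t\}$, where $s$ is the time of the previous pull of $k$. Windows are disjoint, so at most $\mathrm{Irr}$ of them contain an irregular pull.

Suppose now that the window contains only regular pulls, and that the pull at time $t+1$ is counted in neither $\mathrm{Pre}$ nor $\mathrm{Post}$. Let $n=N_k(t)$. The pull at time $s$ is regular, so $s>K$ and $(k,n)$ is accurate.

Over the window, the empirical mean of an arm $j$ is constant if $j$ is not pulled, and stays in $[m_j/r,\,rm_j]$ if it is. In both cases it changes by a factor of at most $r^2$, and so does the minimum over $j$. Hence

$$m^\star(t)\le r^2m^\star(s)\qquad\text{and}\qquad m^\star(s)\le r^2m^\star(t)\le r^3m_1.$$

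Since $\lambda\le1$ and $D(G_{k,n},\cdot)$ is non-increasing, (3) gives

$$D_k(t)\ge D(G_{k,n},r^3m_1)-(r^2-1).$$

By monotonicity this also holds when $D_k(t)$ is exact. That covers `MED`, `IMED` and the case $m^\star(s)=0$, in which $m^\star(t)=0$.

Now $h(r^3m_1)\le\delta+r^3\le r^4\le e^{4\delta}$ and $r^2-1\le3\delta$. Therefore (6) and (8) give

$$D_k(t)\ge(\kappa-\delta)-4\delta-3\delta\ge\kappa-\varepsilon.$$

As $nD_k(t)<\log T$, we get $n<\log T/(\kappa-\varepsilon)$. Distinct pulls of $k$ have distinct values of $n\ge1$, which proves the lemma. $\square$

It remains to bound the expectations of the three counts.

**Upper bounding the number of irregular pulls** For each $n$, (8) consists of $2K+1$ one-sided conditions. Violating a condition on a mean requires a deviation of at least $\delta m_j/r\ge\eta/r\ge\eta^2$. Violating the last condition requires a deviation of at least $\delta\ge\eta$. There the variables $\log h(Y_{k,i})$ lie in an interval of length $\log(1+1/\eta)\le1/\eta$, because $\delta\le h\le\delta+1/m_1$ on $[0,1]$.

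By Hoeffding's bound, each condition thus fails with probability at most $e^{-2n\eta^4}$. Apart from the $K$ initial pulls, every irregular pull involves an inaccurate pair, and each pair is involved in at most two pulls. So

$$\mathbb E[\mathrm{Irr}]\le K+2(2K+1)\sum_{n\ge1}e^{-2n\eta^4}\le K+\frac{2K+1}{\eta^4}.$$

**Upper bounding the post-convergence term** By (7), an arm $\ell$ with $m_\ell(t)=m^\star(t)$ has $D_\ell(t)=0$. Under `IMED` and `FIMED` its index is $\log N_\ell(t)<\log T$, so $\mathrm{Post}=0$. Under `MED` and `FMED` its weight is $1$, so $p_k(t)\le e^{-N_k(t)D_k(t)}$, and each term of $\mathrm{Post}$ has expectation at most $1/T$. In all cases $\mathbb E[\mathrm{Post}]\le1$.

**Upper bounding the pre-convergence term** Let

$$W_n=e^{nD(G_{1,n},\,rm_1)}\,\mathbb I(m_{1,n}>rm_1).$$

If $m^\star(t)>rm_1$, then $m_1(t)>rm_1$ as well, and (7) and monotonicity give

$$e^{N_1(t)D_1(t)}\le W_{N_1(t)}.\tag{9}$$

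For `IMED` and `FIMED` we compare indices, in the manner of Honda and Takemura [2015]. At a pull counted in $\mathrm{Pre}$, the index of arm $k$ is at most that of arm 1. Since $D_k(t)\ge0$, (9) gives

$$N_k(t)\le N_1(t)W_{N_1(t)}\le\sum_{n\ge1}nW_n.$$

These pulls have distinct values of $N_k(t)\ge1$, so $\mathrm{Pre}\le\sum_{n\ge1}nW_n$.

For `MED` and `FMED` we trade pulls of arm $k$ for pulls of arm 1, as in Agrawal and Goyal [2017] and Baudry, Suzuki and Honda [2023]. By (9) and $D_k(t)\ge0$,

$$p_k(t)\,\mathbb I(m^\star(t)>rm_1)\le p_1(t)\,W_{N_1(t)}.$$

The indicator and $W_{N_1(t)}$ are determined by the history up to time $t$. Conditioning on this history gives

$$\mathbb E[\mathrm{Pre}]\le\mathbb E\left[\sum_{t=K}^{T-1}\mathbb I(A_{t+1}=1)\,W_{N_1(t)}\right]\le\sum_{n\ge1}\mathbb E[W_n],$$

because, for each $n$, the event $\{A_{t+1}=1,\ N_1(t)=n\}$ occurs for at most one $t$.

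Apply Lemma 1 with $x=rm_1=m_1+\eta$, and put $\rho=e^{-2\eta^2}$. Since $1-\rho\ge2\eta^2/(1+2\eta^2)\ge3\eta^2/2$, all four algorithms satisfy

$$\mathbb E[\mathrm{Pre}]\le\sum_{n\ge1}n\,\mathbb E[W_n]\le\sum_{n\ge1}n(n+1)\rho^n=\frac{2\rho}{(1-\rho)^3}\le\frac1{\eta^6}.$$

**End of the proof** Insert the three bounds into Lemma 3. Using $K\ge2$ and $\eta\le1/8$,

$$\mathbb E[N_k(T)]-\frac{\log T}{\kappa-\varepsilon}\le K+2+\frac{2K+1}{\eta^4}+\frac1{\eta^6}\le\frac{3K}{\eta^4}+\frac1{\eta^6}\le\frac K{\eta^6}.$$

This is (4). Dividing by $\log T$ and letting $T\to\infty$, then $\varepsilon\to0$, gives $\limsup_T\mathbb E[N_k(T)]/\log T\le1/\kappa$.

Finally, suppose that $\mu^\star=B$. Almost surely all losses of arm 1 are zero, so $m^\star(t)=0$ for every $t\ge K$. Let $\nu=\min\{n:Y_{k,n}>0\}$. Once $N_k(t)\ge\nu+1$, the latest pull of $k$ took place after time $K$. Hence $D_k(t)=D(G_k(t),0)=+\infty$, while $D_1(t)=0$, and arm $k$ is never pulled again. Therefore

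$$\mathbb E[N_k(T)]\le1+\mathbb E[\nu]=1+\frac1{\mathbb P_{F_k}(X<B)}.\qquad\square$$
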